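\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}

\title{\bf Off-Policy Multi-Step TD-Learning with Linear Function Approximation
Can Lack a Fixed Point for Superpolynomially Many Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how long the sampling horizon $n$ must be before the off-policy
$n$-step projected Bellman equation with linear features has a unique solution. Lee
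proved that an explicit horizon $n^*$ suffices. We show that $n^*$ cannot be lowered
even by one, and that very few states are needed for this. For every discount factor
and every $N\ge2$, there is a problem with $O(\ln^5N)$ states and $n^*=N+1$ in which,
for almost every reward, the equation has no solution at any $n<n^*$. We then bound
the worst-case first horizon of unique solvability for $S$ states. It is
$\exp((1+o(1))\sqrt{S\ln S})$ for deterministic target chains, and $S^{\Theta(m)}$
for general chains with $m\le S^{1/4}$ features. With neither restriction, it lies
between $\exp(S^{2/3-o(1)})$ and $2^S$. The examples are exact, non-generic
constructions. In contrast, the $\lambda$-return truncated at horizon $S-m+1$ always
gives a uniquely solvable equation for all but finitely many $\lambda$, and this
horizon is optimal.
\end{abstract}

\section{Introduction}

Temporal-difference (TD) learning~\cite{sutton88} is the basic method for policy
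evaluation in reinforcement learning. With linear features and off-policy data, it
can fail in two ways. The iteration can move away from its fixed point~\cite{tvr},
or the projected Bellman equation that defines this point can be
singular~\cite{kolter,ajx}. Gradient TD-learning (GTD)~\cite{gtd} repairs the first
failure, but its standard analysis excludes the second by assumption. The
statistical role of this nonsingularity assumption is studied in~\cite{perdomo}, and
a regularized method for the singular one-step case is given in~\cite{na}.

Multi-step returns address both failures~\cite{chen,carvalho,lee}. In particular,
Lee~\cite{lee} showed that the projected $n$-step Bellman operator is a contraction
once $n$ reaches an explicit horizon $n^*$. He deduced that the associated gradient
objectives are strongly convex, and that $n$-step GTD needs no nonsingularity
assumption when $n$ is large.

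The closest lower bound known to us is due to Lim and Lee~\cite[Thm.~14]{limlee}. It
uses two states and one feature, and it concerns the \emph{stability} of projected
value iteration and TD-learning. It does not extend to gradient methods: by
Theorem~\ref{thm:upper} below, every problem of that size is nonsingular at $n=1$ or
at $n=2$.

One might expect gradient methods always to succeed at some short horizon. Each
singular horizon imposes one equation, and a problem with $S$ states has only
$O(S^2)$ real parameters. This suggests that one of the first $O(S^2)$ horizons must
be nonsingular. We show that this expectation is false. Let $n_{\min}$ be the first
nonsingular horizon. The results hold for every discount factor and fall into three
parts.

\begin{enumerate}
\item Tightness of $n^*$: There are problems with $n_{\min}=n^*$ and only
$O(\ln^5n^*)$ states (Theorem~\ref{thm:tight}). At least $\log_2n^*$ states are
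necessary (Theorem~\ref{thm:upper}).

\item Growth with the size of the problem: The largest possible $n_{\min}$ is exactly
$S$ for one feature, $S^{\Theta(m)}$ for $m\le S^{1/4}$ features, and
$\exp((1+o(1))\sqrt{S\ln S})$ for deterministic target chains with any number of
features (Theorems~\ref{thm:upper}, \ref{thm:few} and~\ref{thm:many}). For
unrestricted problems, we only place it between $\exp(S^{2/3-o(1)})$ and $2^S$.

\item Mixtures of horizons: A generic truncated $\lambda$-return of length $S-m+1$ is
nonsingular, and in the worst case no shorter mixture is (Theorem~\ref{thm:mix}).
Mixed returns are therefore superpolynomially better than pure $n$-step returns in
this respect.
\end{enumerate}

Several tools come from other areas. Cycles of distinct prime lengths are a standard
device for unary automata, where they lead to Landau's function~\cite{chrobak}, and
for zeros of linear recurrences~\cite{blondel}. The zero sets obtained there are
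periodic. Discounting rules this out here, because only finitely many horizons are
singular. Instead, we use periodic sequences to cancel the factor $\gamma^n$ exactly
on a long interval. For this we also use the explicit Chinese remainder
formula~\cite{montgomery}, the encoding of path sums by determinants~\cite{valiant},
and baby-step giant-step evaluation of polynomials~\cite{paterson}.

\section{Preliminaries}

\subsection{Notation}

We write $\one$ for the all-ones vector, $\|\cdot\|_\infty$ for the maximum absolute
row sum, $\{y\}=y-\lfloor y\rfloor$ for the fractional part, and
$e(y)=\exp(2\pi\mathrm i y)$. Three standard facts are used.

First, suppose that a block matrix $X$ has blocks $X_1,\dots,X_L$ in the cyclic
positions $(1,2),\dots,(L-1,L),(L,1)$ and zeros elsewhere. Block elimination gives
\begin{equation}\label{eq:cyclic}
\det(I-X)=\det(I-X_1X_2\cdots X_L).
\end{equation}

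Second, let $p_1,\dots,p_J$ be distinct primes with product $M$. By the Chinese
remainder theorem, there are integers $c_j$ with $\sum_jc_j/p_j\equiv1/M\pmod1$.
Hence
\begin{equation}\label{eq:crt}
a_j(n):=M\{c_jn/p_j\}\qquad\text{satisfies}\qquad\sum_{j=1}^Ja_j(n)\equiv n\pmod M .
\end{equation}
Each $a_j(n)$ is an integer in $[0,M)$ that depends only on $n\bmod p_j$.

Third, the prime number theorem gives, for sums over primes,
\[
\sum_{p\le x}1\sim\frac{x}{\ln x},\qquad
\sum_{p\le x}\ln p\sim x,\qquad
\sum_{p\le x}p\sim\frac{x^2}{2\ln x}.
\]

\subsection{Markov decision process}

Fix a discount factor $\gamma\in(0,1)$, and consider a Markov decision process with
$S$ states, a target policy $\pi$ and a behavior policy $\beta$. Let $P$ and $R$ be
the transition matrix and the expected reward vector under $\pi$, so that the value
function is $V=(I-\gamma P)^{-1}R$. Let $d>0$ be the state distribution under
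$\beta$, and let $D=\diag(d)$. The feature matrix $\Phi\in\R^{S\times m}$ has full
column rank. We put
\[
\Sigma=\Phi^TD\Phi,\qquad \Pi=\Phi\Sigma^{-1}\Phi^TD .
\]
The triple $(P,d,\Phi)$ is called an \emph{instance}. It is \emph{deterministic} if
every entry of $P$ is $0$ or $1$. The next lemma allows us to choose $P$ and $d$
independently.

\begin{lemma}\label{lem:mdp}
Every stochastic matrix $P$, distribution $d>0$ and vector $R$ arise from a
two-action Markov decision process in which $\beta$ gives both actions positive
probability and has $d$ as its unique stationary distribution.
\end{lemma}
\begin{proof}
Let $\eta=\frac12\min_sd(s)$ and $\nu=(d-\eta P^Td)/(1-\eta)$, which is a positive
probability vector. Action~1 moves according to $P$, and action~2 draws the next
state from $\nu$. Both pay $R(s)$ at $s$. Let $\pi$ always take action~1, and let
$\beta$ take it with probability $\eta$. The behavior chain
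$\eta P+(1-\eta)\one\nu^T$ is positive and preserves $d$.
\end{proof}

\subsection{Review of multi-step algorithms}

Let $T(x)=R+\gamma Px$. The $n$-step projected Bellman equation ($n$-PBE) is
$\Phi\theta=\Pi T^n(\Phi\theta)$. Equivalently, it is $A_n\theta=b_n$ with
\[
A_n=\Phi^TD(I-\gamma^nP^n)\Phi,\qquad b_n=\Phi^TD(I-\gamma^nP^n)V .
\]
By~\cite[Thms.~1 and~2]{lee}, $\Pi T^n$ is a contraction in $\|\cdot\|_\infty$ and
$A_n$ is nonsingular whenever $\gamma^n\|\Pi\|_\infty<1$. This includes all
\[
n\ge n^*:=\left\lceil\frac{\ln\|\Pi\|_\infty}{\ln(1/\gamma)}\right\rceil+1 .
\]

We consider the following algorithms from~\cite{lee}. Projected value iteration
($n$-PVI) is $\Sigma\theta_{k+1}=\Sigma\theta_k+b_n-A_n\theta_k$. Gradient descent is
applied to a positive definite quadratic form in $b_n-A_n\theta$. The stochastic
algorithms $n$-TD and $n$-GTD use independent trajectory segments and deterministic
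step-sizes with $\sum_k\alpha_k=\infty$. Their expected increments in $\theta$ are
$\alpha_k(b_n-A_n\theta_k)$ and $\alpha_kA_n^Tv_k$, respectively, where $v_k$ is the
dual variable of $n$-GTD.

\begin{definition}[Solvability horizon]
A horizon $n\ge1$ is \emph{singular} if $\det A_n=0$. The smallest nonsingular
horizon is denoted by $n_{\min}$. Its maximum over instances with at most $S$ states
and at most $m$ features is $\cN(S,m)$. We write $\cN(S)=\cN(S,S)$, and $\cN_0(S)$
for the maximum over deterministic instances with at most $S$ states.
\end{definition}

These maxima may depend on $\gamma$, but none of our bounds on them does. At a
singular horizon, all the algorithms above fail in the following sense.

\begin{lemma}\label{lem:fail}
Let $n$ be singular.
\begin{enumerate}
\item For every $R$ outside a hyperplane, the $n$-PBE has no solution. Moreover, the
iterates of $n$-PVI and the expected iterates of $n$-TD are unbounded.
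\item For every $R$, the gradient objective is not strongly convex. The orthogonal
projection onto $\ker A_n$ of the gradient descent iterate, and of the expected
$n$-GTD iterate, keeps its initial value.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $y\ne0$ with $y^TA_n=0$. Then
\[
y^Tb_n=(\Phi y)^TD(I-\gamma^nP^n)(I-\gamma P)^{-1}R
\]
is a nonzero linear function of $R$. If $y^Tb_n\ne0$, then $A_n\theta=b_n$ is
inconsistent. Each step of $n$-PVI adds $y^Tb_n$ to $y^T\Sigma\theta_k$, and each
step of $n$-TD adds $\alpha_ky^Tb_n$ to $y^T\mathbb E\theta_k$. For the second
statement, the objective is constant along $\ker A_n$, and the increments in question
lie in the range of $A_n^T$.
\end{proof}

Scaling $d$ changes neither $\Pi$ nor the singular horizons, so we use unnormalized
weights below. The \emph{direct sum} of several instances has block diagonal $P$, $D$
and $\Phi$. A horizon is singular for the sum exactly when it is singular for some
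summand, and $\|\Pi\|_\infty$ is the maximum over the summands.

\section{Upper bounds on the solvability horizon}

We begin with bounds that do not involve $\gamma$, $d$ or the values of the features.
Let $\mathcal L(S)$ be the largest least common multiple of positive integers with
sum at most $S$. Landau~\cite{landau} proved that
$\ln\mathcal L(S)\sim\sqrt{S\ln S}$.

\begin{theorem}[Upper bounds]\label{thm:upper}
Consider an instance with $S$ states and $m$ features.
\begin{enumerate}
\item We have $n_{\min}\le\sum_{k=1}^m\binom Sk\le\min(S^m,2^S)$.
\item If the instance is deterministic, then $n_{\min}\le S+m\mathcal L(S)$.
\end{enumerate}
The first bound is attained for one feature, that is, $\cN(S,1)=S$.
\end{theorem}
\begin{proof}
Put $Q=\gamma P$. The identity $\det(I-XY)=\det(I-YX)$ gives
\[
f(n):=\frac{\det A_n}{\det\Sigma}=\det(I-\Pi Q^n),\qquad n\ge0 .
\]
Let $X^{(k)}$ denote the matrix of $k\times k$ minors of $X$. Since $\Pi$ has rank
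$m$, the Cauchy--Binet formula yields
\[
f(n)=1+\sum_{k=1}^m(-1)^k\tr\big(\Pi^{(k)}(Q^{(k)})^n\big).
\]
Let $\chi(z)=\sum_{j=0}^E\chi_jz^j$ be the product of the characteristic polynomials
of $Q^{(1)},\dots,Q^{(m)}$, so that $E=\sum_{k=1}^m\binom Sk$. Its roots are products
of eigenvalues of $Q$, and hence have modulus less than one. By the Cayley--Hamilton
theorem,
\[
\sum_{j=0}^E\chi_jf(j)=\chi(1)\ne0 .
\]
Since $f(0)=0$, one of $f(1),\dots,f(E)$ is nonzero. The number $E$ counts nonempty
sets of at most $m$ states, so $E\le\min(S^m,2^S)$.

Now let $P$ be deterministic, and let $\omega\le\mathcal L(S)$ be the least common
multiple of its cycle lengths. Then $P^{S+j\omega}=P^S$ for $j\ge0$. Thus
$f(S+j\omega)$ is the value of $\det(I-z\Pi P^S)$ at $z=\gamma^{S+j\omega}$. This
polynomial has degree at most $m$ and constant term one, so it cannot vanish for all
$j=0,\dots,m$.

For the last claim, take states $0,\dots,S-1$ with transitions $i\to\min(i+1,S-1)$,
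weights $d=(1,\varepsilon,\dots,\varepsilon)$, and one feature $\phi$ with
$\phi(0)=1$. At $\varepsilon=0$ we have $A_n=1-\gamma^n\phi(n)$ for $1\le n<S$. These
functions vanish at $\phi(n)=\gamma^{-n}$, and their Jacobian in
$(\phi(1),\dots,\phi(S-1))$ is invertible. The implicit function theorem gives an
instance with $\varepsilon>0$ and $A_1=\dots=A_{S-1}=0$.
\end{proof}

With one feature, therefore, each further singular horizon in the initial run costs
one more state. With several features, the determinant multiplies sequences of
different periods, and far fewer states are needed.

\section{Tightness of the contraction horizon}

The following lemma produces such a product while keeping control of
$\|\Pi\|_\infty$.

\begin{lemma}\label{lem:ring}
For $j=1,\dots,J$, let $u_j$ be a positive sequence of period $p_j$. Suppose that
$\kappa>1$ and $u_j(x)<\kappa$ for all $j$ and $x$. There is a deterministic instance
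with $J+2\sum_jp_j$ states and $J$ features with disjoint supports such that
$\|\Pi\|_\infty<\kappa$, and $n\ge1$ is singular if and only if
\[
\gamma^{Jn}\prod_{j=1}^Ju_j(n)=1 .
\]
\end{lemma}
\begin{proof}
Read $j$ modulo $J$. The states are $h_j$ and $(j,x,\pm)$ with
$x\in\mathbb Z/p_j\mathbb Z$, and the transitions are
\[
h_{j-1}\to(j,1,+),\qquad(j,x,\pm)\to(j,x+1,+).
\]
Fix $\sigma>1$. The $j$th feature equals $1$ at $h_j$, equals $\pm\sigma u_j(x)$ at
$(j,x,\pm)$, and vanishes elsewhere. The weights are
\[
d(h_j)=1,\qquad
d(j,x,\pm)=\varepsilon_j:=\frac{\sigma-1}{2\sigma^2\sum_yu_j(y)^2},
\]
where the sum is over one period. Then $\Sigma=\sigma I$.

The states $(j,x,+)$ and $(j,x,-)$ have equal weights, opposite features and the same
successor. Their contributions to $\Phi^TDP^n\Phi$ cancel for every $n\ge1$. The
state $h_{j-1}$ reaches $(j,n,+)$ after $n$ steps, so it contributes $\sigma u_j(n)$
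in position $(j-1,j)$. By~\eqref{eq:cyclic},
\[
\det A_n=\sigma^J\Big(1-\gamma^{Jn}\prod_ju_j(n)\Big).
\]

If $s$ lies in the support of the $j$th feature $\phi_j$, then row $s$ of $\Pi$ has
absolute sum
\[
\frac{|\phi_j(s)|}{\sigma}\Big(1+2\varepsilon_j\sigma\sum_yu_j(y)\Big).
\]
As $\sigma\downarrow1$, this tends to $1$ or to a value of $u_j$. Hence
$\|\Pi\|_\infty<\kappa$ when $\sigma$ is close to $1$.
\end{proof}

\begin{theorem}[Tightness]\label{thm:tight}
For every $\gamma\in(0,1)$ and every integer $N\ge2$, there is a deterministic
instance with $O(\ln^5N)$ states and $\Sigma=I$ such that:
\begin{enumerate}
\item $\|\Pi\|_\infty=\gamma^{-N}$, and hence $n^*=N+1$;
\item every horizon $n<n^*$ is singular;
\item $-A_n$ is Hurwitz for every $n\ge n^*$.
\end{enumerate}
The implied constant is absolute.
\end{theorem}
\begin{proof}
We cover the horizons $1,\dots,N$ by the summands of a direct sum.

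Consider first $1\le n\le N-2$. Let $p_1<p_2<\cdots$ be the primes, and put
$M_J=p_1\cdots p_J$. Choose the largest $J\ge1$ with $JM_J\le N-n$, and write
$M=M_J$. Then
\[
JM\le N-n<(J+1)p_{J+1}M .
\]
With $a_j$ as in~\eqref{eq:crt}, the number $g=(n-\sum_ja_j(n))/M$ is an integer in
$(n/M-J,\,n/M]$. It follows that
\begin{equation}\label{eq:offset}
\frac NM-J-(J+1)p_{J+1}<g\le\frac NM-J .
\end{equation}
Define the $p_j$-periodic sequences
\[
u_j(x)=\gamma^{-(Ja_j(x)+gM)},\qquad j=1,\dots,J .
\]
By~\eqref{eq:offset}, $u_j(x)<\gamma^{-(J+g)M}\le\gamma^{-N}$. Moreover,
\[
\gamma^{Jn}\prod_ju_j(n)=\gamma^{J(n-\sum_ja_j(n)-gM)}=1 .
\]
Lemma~\ref{lem:ring} gives a summand that is singular at $n$ and has
$\|\Pi\|_\infty<\gamma^{-N}$.

This summand depends on $n$ only through the pair $(J,g)$, so we include one summand
for each pair that occurs. Since $M_J\le N$, we have $J\le p_{J+1}=O(\ln N)$.
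By~\eqref{eq:offset}, there are $O(\ln^3N)$ pairs, and each summand has $O(\ln^2N)$
states.

For each $n\in\{N-1,N\}$, we add the classical two-state chain $1\to2\to2$
\cite{tvr,ajx}, with feature $(1,u)^T$ and weights $(1,u^{-2})$, where
$u=2\gamma^{-n}-1$. Direct calculation gives
\[
A_k=2(1-\gamma^{k-n})\quad(k\ge1),\qquad\|\Pi\|_\infty=\frac{u+1}2=\gamma^{-n}.
\]
The direct sum now satisfies the first two statements.

Its features have disjoint supports. After normalizing $d$, we can rescale them so
that $\Sigma=I$, which changes neither $\Pi$ nor the singular horizons. Then
$I-A_n=\gamma^n\Phi^TDP^n\Phi$ has the same nonzero eigenvalues as $\gamma^n\Pi P^n$.
For $n>N$, these have modulus at most $\gamma^{n-N}<1$, which proves the third
statement.
\end{proof}

In this instance, solvability, contraction and stability all begin at $n^*$. By
Lemma~\ref{lem:fail}, any reward outside $N$ hyperplanes makes the $n$-PBE unsolvable
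for all $n<n^*$ simultaneously. The projection need not be large. For $\gamma$ near
one, the choice $N=\lfloor1/\ln(1/\gamma)\rfloor$ gives $\|\Pi\|_\infty<3$ and about
$1/(1-\gamma)$ singular horizons, with a number of states that is polylogarithmic in
$1/(1-\gamma)$.

\section{Realization of linear systems}

We now give up control of $\|\Pi\|_\infty$ in order to use as few states as possible.
The next lemma turns a linear system into an instance.

\begin{lemma}\label{lem:real}
Let $\Lambda\in\R^{r\times r}$, $B\in\R^{r\times m}$ and $C\in\R^{m\times r}$.
\begin{enumerate}
\item Suppose that $P_0Z=Z\Lambda$, where $P_0\in\R^{s\times s}$ is stochastic and
$Z\in\R^{s\times r}$ has full column rank. Then some instance with $s+r+m+1$ states
and $m$ features has
\[
A_n=I-\gamma^nC\Lambda^nB\qquad\text{for all }n\ge1 .
\]
It is deterministic if $P_0$ is.
\item There is $\mu_0>0$, depending only on $\Lambda$, with the following property.
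For every real $\mu$ with $|\mu|\le\mu_0$, some instance with $2r+m+2$ states and $m$
features has $A_n=I-(\gamma\mu)^nC\Lambda^nB$ for all $n\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $r$ states of $P_0$ whose rows in $Z$ form an invertible matrix $Z_0$. For
$\varepsilon>0$, put
\[
F^T=(C-\varepsilon B^TZ^TZ)\Lambda Z_0^{-1}.
\]
The instance has four groups of states, where $Y\in\R^{m\times m}$ is chosen below.
\begin{center}
\begin{tabular}{llll}
states & transitions & weight & feature block\\\hline
$s$ core states & according to $P_0$ & $\varepsilon^3$ & $\varepsilon^{-1}ZB$\\
$r$ entry states & the $i$th moves to the $i$th chosen core state & $1$ & $\varepsilon F$\\
$m$ padding states & move to the sink & $1$ & $Y$\\
one sink & absorbing & $1$ & $0$
\end{tabular}
\end{center}
For $n\ge1$, the matrix $P^n\Phi$ equals $\varepsilon^{-1}Z\Lambda^nB$ on the core,
equals $\varepsilon^{-1}Z_0\Lambda^{n-1}B$ on the entry states, and vanishes
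elsewhere. Therefore,
\[
\Phi^TDP^n\Phi=\varepsilon B^TZ^TZ\Lambda^nB+F^TZ_0\Lambda^{n-1}B=C\Lambda^nB .
\]
We also have
\[
\Sigma=\varepsilon B^TZ^TZB+\varepsilon^2F^TF+Y^TY .
\]
The first two terms tend to zero with $\varepsilon$. For small $\varepsilon$, we can
thus choose $Y$ with $\Sigma=I$. In particular, $\Phi$ has full column rank, and the
first statement follows.

For the second statement, let the columns of $Z$ be an orthonormal basis of
$\one^\perp\subset\R^{r+1}$. The matrix
$P_0=\one\one^T/(r+1)+\mu Z\Lambda Z^T$ is stochastic for small $|\mu|$, and
$P_0Z=Z(\mu\Lambda)$. Now apply the first statement to $\mu\Lambda$.
\end{proof}

The target chains built so far are reducible. The same singular horizons also occur
for ergodic target chains.

\begin{proposition}[Ergodic target chains]\label{prop:ergodic}
Let $\eta\in(0,1)$, and take an instance with $S$ states at discount
$\gamma(1-\eta)$. There is an instance with $2S$ states at discount $\gamma$ that has
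the same number of features, the same singular horizons and the same
$\|\Pi\|_\infty$, and whose target transition probabilities are all at least
$\eta/(2S)$.
\end{proposition}
\begin{proof}
Take
\[
P'=(1-\eta)\diag(P,P)+\frac{\eta}{2S}\one\one^T,\qquad
D'=\tfrac12\diag(D,D),\qquad
\Phi'=\begin{bmatrix}\Phi\\-\Phi\end{bmatrix}.
\]
The columns of $\diag(P,P)^k\Phi'$ sum to zero for every $k\ge0$. Hence
$(P')^n\Phi'=(1-\eta)^n\diag(P,P)^n\Phi'$, and $A'_n=A_n$. Finally,
$\Pi'=\frac12\left[\begin{smallmatrix}\Pi&-\Pi\\-\Pi&\Pi\end{smallmatrix}\right]$ has
the same norm as $\Pi$.
\end{proof}

For small $\eta$, this turns Theorem~\ref{thm:tight} into an ergodic example in which
$n_{\min}=N+1$ is still the least $n$ with $\gamma^n\|\Pi\|_\infty<1$. With
$\eta=1/2$, it shows that the lower bounds on $\cN$ below also hold for target chains
of bounded mixing time, at the cost of doubling $S$.

\section{Lower bound I: few features}

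By Theorem~\ref{thm:upper}, $n_{\min}$ is polynomial in $S$ when $m$ is fixed. We
show that the degree must grow linearly with $m$.

\begin{theorem}[Few features]\label{thm:few}
There is an absolute constant $S_0$ such that, for every $\gamma\in(0,1)$,
$S\ge S_0$ and $1\le m\le S^{1/4}$,
\[
\left(\frac{S}{10m^2}\right)^{\lceil m/2\rceil}\le\cN(S,m)\le S^m .
\]
In particular, $\ln\cN(S,m)=\Theta(m\ln S)$ in this range.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. Put $J=\lceil m/2\rceil$,
$L=2J-1\le m$ and $y=S/(10J^2)\ge\sqrt S/10$. For large $S$, the interval $(y,2y]$
contains $J$ distinct odd primes $p_1,\dots,p_J$. With $M$ and $a_j$ as
in~\eqref{eq:crt}, define
\[
k(n)=\frac1M\Big(\sum_ja_j(n)-n\Big).
\]
For $0\le n<M$, this is an integer between $0$ and $J-1$.

Let $\Lambda_j$ be the cyclic shift of order $p_j$. Every real $p_j$-periodic
sequence has the form $c^T\Lambda_j^nb$. Every real affine function of $k(n)$ has the
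form $c^T\Lambda_*^nb$, where
\[
\Lambda_*=\diag\left(\Lambda_1,\dots,\Lambda_J,
\begin{bmatrix}1&1\\0&1\end{bmatrix}\right).
\]
Let $\Lambda$ be the direct sum of $\Lambda_1,\dots,\Lambda_J$ and $J-1$ copies of
$\Lambda_*$. Its order is $r\le2J^2y+2J-2$. Take $\mu=-\mu_0$ from
Lemma~\ref{lem:real}, and put $q=(\gamma\mu)^{-L}$. Since $L$ is odd, $q<0$.

Let $h$ be the polynomial of degree at most $J-1$ with $h(i)=q^{-Mi}$ for
$i=0,\dots,J-1$. These values alternate in sign because $M$ is odd. Hence
$h(z)=h_0\prod_{i=1}^{J-1}(z-z_i)$ with real $h_0$ and $z_i$. For $0\le n<M$, we
obtain
\begin{equation}\label{eq:factors}
h_0\prod_{j=1}^Jq^{a_j(n)}\prod_{i=1}^{J-1}\big(k(n)-z_i\big)
=q^{\sum_ja_j(n)-Mk(n)}=q^n .
\end{equation}

Absorb $h_0$ into the first factor, and place the $L$ factors of~\eqref{eq:factors}
in the cyclic positions of an $L\times L$ matrix $U(n)$. Each factor is generated by
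its own diagonal block of $\Lambda$, so $U(n)=C\Lambda^nB$ for some real $B$ and $C$.
Lemma~\ref{lem:real} gives an instance with $L$ features and
$2r+L+2\le10J^2y=S$ states for which $A_n=I-(\gamma\mu)^nU(n)$. By~\eqref{eq:cyclic}
and~\eqref{eq:factors},
\[
\det A_n=1-(\gamma\mu)^{Ln}q^n=0,\qquad1\le n<M .
\]
Thus $n_{\min}\ge M>y^J\ge(S/(10m^2))^J$.
\end{proof}

Five features already allow $\Omega(S^3)$ consecutive singular horizons, which
exceeds the number of real parameters of the instance.

\section{Lower bound II: many features}

To match Landau's function, we can afford only one cycle of each prime length. A
cycle of length $p$, however, carries about $p/2$ independent rotations. An arbitrary
$p$-periodic factor can be produced from $O(\sqrt p)$ of them, so one cycle can
supply many factors. The following definition keeps track of this.

\begin{definition}[Program]
A \emph{program} of depth $L$ for a sequence $w$ is a representation
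\[
w(n)=W_0\Lambda_1^nW_1\Lambda_2^n\cdots W_{L-1}\Lambda_L^nW_L
\]
by complex matrices, where $W_0$ is a row, $W_L$ is a column, and each $\Lambda_i$ is
diagonal. The diagonal entries are called \emph{nodes}. Each node has the form
$e(a/p)$, with an integer $a$ and an assigned prime \emph{modulus} $p$. The list
$(\Lambda_1,\dots,\Lambda_L)$ is the \emph{shape} of the program.
\end{definition}

Programs are multiplied by concatenation. Programs of equal depth are combined
linearly by taking block diagonal matrices in the inner positions. In both cases, the
nodes of the result are those of the parts, and its shape depends only on their
shapes.

Every $p$-periodic sequence $u$ has a program of depth two with
$2\lceil\sqrt p\,\rceil$ nodes of modulus $p$, whose shape depends only on $p$.
Indeed, write $u(n)=\sum_{a=0}^{p-1}\hat u(a)e(an/p)$, set $\hat u(a)=0$ for
$a\ge p$, and put $b=\lceil\sqrt p\,\rceil$. Then
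\begin{equation}\label{eq:bsgs}
u(n)=\sum_{i=0}^{b-1}\sum_{j=0}^{b-1}e(i/p)^n\,\hat u(i+bj)\,e(bj/p)^n .
\end{equation}

\begin{lemma}\label{lem:program}
Let $x$ be sufficiently large, let $\cP$ be the set of primes in $(\sqrt x,x]$, and
let $M$ be their product. There is a diagonal matrix $\Lambda$ of order
$O(x^{3/2}\ln^2x)$ with the following properties.
\begin{enumerate}
\item Each diagonal entry is a primitive $p$th root of unity for some $p\in\cP$, and
no two entries are equal or conjugate.
\item For every $t>0$, there is a complex matrix $W$ such that
$\det(I-t^n\Lambda^nW)=0$ for all $1\le n<M$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: recovering $n/M$ up to a small integer.} Let $\cP'$ be the set of
primes up to $2\ln x$, and let $K$ be their product. For large $x$, we have
$K\ge x\ge|\cP|$. Choose integers $c_p$ and $c'_\ell$ with
\[
\sum_{p\in\cP}\frac{c_p}p\equiv\frac1M,\qquad
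\sum_{\ell\in\cP'}\frac{c'_\ell}\ell\equiv\frac1K\pmod1 .
\]
Write $K\{c_pn/p\}=k_p(n)+\delta_p(n)$, where $k_p(n)$ is an integer and
$0\le\delta_p(n)<1$. Both sequences have period $p$. Put
$k(n)=\sum_{p\in\cP}k_p(n)$ and
\[
\tau(n)=\frac1K\sum_{p\in\cP}\delta_p(n)
+\sum_{\ell\in\cP'}\Big\{\frac{c'_\ell k(n)}\ell\Big\}.
\]
Modulo one, the second sum equals $k(n)/K$. Hence
$\tau(n)\equiv\sum_p\{c_pn/p\}\equiv n/M\pmod1$. Also, $0\le\tau(n)<|\cP'|+1$.
Consequently, for each $1\le n<M$,
\begin{equation}\label{eq:tau}
\tau(n)-j=\frac nM\qquad\text{for some integer $j$ with }0\le j\le|\cP'| .
\end{equation}

\emph{Step 2: programs for $\xi^{\tau(n)-j}$.} Let $\xi>0$. The function
$k\mapsto\xi^{\{c'_\ell k/\ell\}}$ has period $\ell$, so it equals
$\sum_{a=0}^{\ell-1}h_{\ell,a}e(ak/\ell)$ for some coefficients $h_{\ell,a}$. Thus
\[
\xi^{\tau(n)}=\Bigg(\prod_{p\in\cP}\xi^{\delta_p(n)/K}\Bigg)
\prod_{\ell\in\cP'}\Bigg(\sum_{a=0}^{\ell-1}h_{\ell,a}
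\prod_{p\in\cP}e\big(ak_p(n)/\ell\big)\Bigg).
\]
This expression contains $1+\sum_{\ell\in\cP'}\ell=O(\ln^2x)$ products over $\cP$. In
each of them, the factor indexed by $p$ has period $p$. By~\eqref{eq:bsgs}, each such
product has a program of depth $2|\cP|$ with $2\lceil\sqrt p\,\rceil$ nodes of
modulus $p$ for each $p\in\cP$.

Combining these gives one program for each $w_j(n)=\xi^{\tau(n)-j}$, where
$0\le j\le|\cP'|$. All have the same shape, which does not depend on $\xi$. Together
they have $r_p=O(\sqrt p\ln^3x)$ nodes of modulus $p$, and
$\sum_pr_p=O(x^{3/2}\ln^2x)$.

\emph{Step 3: making the nodes distinct.} Since $p>\sqrt x$, we have $12r_p+3<p$ for
large $x$. We factor each node $e(a/p)$ as $e(a_1/p)e(a_2/p)e(a_3/p)$, treating the
nodes of all the programs one at a time. For each $p$, let
$\mathcal U\subset\mathbb Z/p\mathbb Z$ consist of zero, the residues chosen so far,
and their negatives. At all times, $|\mathcal U|\le6r_p+1$.

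First choose $a_1\notin\mathcal U\cup\{a\}$, and add $\pm a_1$ to $\mathcal U$. Then
choose $a_2$ so that $a_2$ and $a_3=a-a_1-a_2$ are distinct and lie outside
$\mathcal U$. This excludes at most $2|\mathcal U|+1<p$ values. We also have
$a_2\ne-a_3$, because $a_1\ne a$.

Every diagonal matrix in every program is now a product of three, so the depth and
the number of nodes are tripled. The new nodes satisfy the first statement, and they
do not depend on $\xi$. Let $L$ be the new common depth.

\emph{Step 4: passing to a determinant.} For the program of $w_j$, let
$\Lambda^{[j]}=\diag(\Lambda_1,\dots,\Lambda_L)$. Let $W^{[j]}$ have the blocks
$W_1,\dots,W_{L-1},W_LW_0$ in the cyclic positions. By~\eqref{eq:cyclic}, and because
$W_0$ is a row,
\[
\det\big(I-t^n(\Lambda^{[j]})^nW^{[j]}\big)=1-t^{Ln}w_j(n).
\]
Let $\Lambda$ and $W$ be the direct sums of these matrices over $j$. Given $t$, take
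$\xi=t^{-LM}$, which affects only $W$. By~\eqref{eq:tau}, each $1\le n<M$ has an
index $j$ with $w_j(n)=\xi^{n/M}=t^{-Ln}$. The corresponding factor of
$\det(I-t^n\Lambda^nW)$ vanishes.
\end{proof}

\begin{theorem}[Many features]\label{thm:many}
As $S\to\infty$, uniformly in $\gamma\in(0,1)$,
\[
\ln\cN_0(S)=(1+o(1))\sqrt{S\ln S}.
\]
Moreover, there is an absolute constant $c>0$ such that, for all large $S$ and all
$\gamma\in(0,1)$,
\[
c\,\frac{S^{2/3}}{(\ln S)^{4/3}}\le\ln\cN(S)\le S\ln2 .
\]
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and Landau's theorem.

For the lower bounds, take $\Lambda$ and $W$ from Lemma~\ref{lem:program}. Replace
each complex entry $u+\mathrm iv$ by the block
$\left[\begin{smallmatrix}u&-v\\v&u\end{smallmatrix}\right]$. This preserves sums,
products and singularity. We obtain real matrices $\tilde\Lambda$ and $\tilde W$ of
order $r=O(x^{3/2}\ln^2x)$ such that $I-t^n\tilde\Lambda^n\tilde W$ is singular for
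$1\le n<M$. Here $\ln M\sim x$.

Let $P_0$ be the permutation matrix with one cycle $s\to s+1$ of length $p$ for each
$p\in\cP$. For each diagonal entry $e(a/p)$ of $\Lambda$, put into a matrix $Z$ the
two columns that equal
\[
\cos(2\pi as/p)\qquad\text{and}\qquad-\sin(2\pi as/p)
\]
on the cycle of length $p$ and vanish elsewhere. Then $P_0Z=Z\tilde\Lambda$. The
columns are linearly independent, because each $p$ is odd and the residues $a$ of
modulus $p$ are nonzero and distinct up to sign.

Take $t=\gamma$, and apply the first part of Lemma~\ref{lem:real} to $\tilde\Lambda$
with $m=r$, $C=I$ and $B=\tilde W$. This gives a deterministic instance with
$n_{\min}\ge M$ and
\[
\sum_{p\in\cP}p+2r+1=(1+o(1))\frac{x^2}{2\ln x}
\]
states. For fixed $\varepsilon\in(0,1)$ and $x=(1-\varepsilon)\sqrt{S\ln S}$, this
number is at most $S$ when $S$ is large. Hence
$\ln\cN_0(S)\ge(1-\varepsilon-o(1))\sqrt{S\ln S}$, and the first claim follows.

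For the second claim, apply the second part of Lemma~\ref{lem:real} to
$\tilde\Lambda$ with $\mu=\mu_0$ and $t=\gamma\mu_0$. This is legitimate because
$\tilde\Lambda$, and hence $\mu_0$, does not depend on $t$. The instance has
$n_{\min}\ge M$ and $3r+2=O(x^{3/2}\ln^2x)$ states. It remains to take $x$ to be a
small constant multiple of $S^{2/3}/(\ln S)^{4/3}$.
\end{proof}

\section{Mixtures of multi-step operators}

The previous sections used one horizon at a time. We now consider the operator of the
truncated $\lambda$-return,
\[
T_{\lambda,n}=(1-\lambda)\sum_{k=1}^{n-1}\lambda^{k-1}T^k+\lambda^{n-1}T^n,
\qquad\lambda\in[0,1].
\]
It can be sampled from the same segments of length $n$ as $T^n$. Its projected
equation $\Phi\theta=\Pi T_{\lambda,n}(\Phi\theta)$ has the coefficient matrix
\[
G_n(\lambda)=(1-\lambda)\sum_{k=1}^{n-1}\lambda^{k-1}A_k+\lambda^{n-1}A_n
=\sum_{k=0}^{n-1}\lambda^k(A_{k+1}-A_k),
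\]
where $A_0=0$. Without truncation, nonsingularity for generic $\lambda$ is immediate,
since the matrix is rational in $\lambda$ and equals $\Sigma$ at $\lambda=1$. To find
the shortest truncation that keeps this property, we use the classical count of the
zeros of a linear system~\cite{rosenbrock}.

\begin{theorem}[Mixtures]\label{thm:mix}
For every instance with $S$ states and $m$ features, and every $n\ge S-m+1$, the
matrix $G_n(\lambda)$ is nonsingular for all but at most $m(n-1)$ values of
$\lambda$. Conversely, for all $1\le m<S$, there is such an instance in which every
linear combination of $A_1,\dots,A_{S-m}$ is singular.
\end{theorem}
\begin{proof}
Put $Q=\gamma P$. Since $A_{k+1}-A_k=\Phi^TDQ^k(I-Q)\Phi$, the matrix $G_n$ is the
Taylor polynomial of degree $n-1$ of
\[
G(\lambda)=\Phi^TD(I-\lambda Q)^{-1}(I-Q)\Phi .
\]
The Schur complement formula gives
\[
(-1)^m\det(I-\lambda Q)\det G(\lambda)=
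\det\begin{bmatrix}I-\lambda Q&(I-Q)\Phi\\\Phi^TD&0\end{bmatrix}.
\]
Every nonzero term of the determinant on the right contains exactly $S-m$ entries of
the upper left block. The right-hand side is therefore a polynomial of degree at most
$S-m$. It is not the zero polynomial, because $G(1)=\Sigma$.

It follows that $\det G$ vanishes at $\lambda=0$ to order at most $S-m<n$. Since
$\det G_n(\lambda)=\det G(\lambda)+O(\lambda^n)$, the polynomial $\det G_n$ is
nonzero. Its degree is at most $m(n-1)$.

For the converse, take the one-feature instance with $S-m+1$ states from the proof of
Theorem~\ref{thm:upper}. Form its direct sum with $m-1$ instances that have one state
and one feature. Then the first row of each of $A_1,\dots,A_{S-m}$ is zero.
\end{proof}

Thus, if $\lambda$ is drawn uniformly from $[0,1]$, segments of length $S-m+1$ give a
uniquely solvable equation with probability one on every instance. This statement
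concerns solvability only. It gives no bound on the conditioning of the equation or
on the error of its solution.

\section{Conclusion}

The contraction horizon $n^*$ of~\cite{lee} is exactly optimal in the worst case,
even for unique solvability of the $n$-step projected Bellman equation, and even on
problems with polylogarithmically many states. The obstruction therefore applies to
gradient methods as well as to TD-learning. The worst-case solvability horizon is
$\exp((1+o(1))\sqrt{S\ln S})$ for deterministic target chains and $S^{\Theta(m)}$ for
$m\le S^{1/4}$ features, whereas generic truncated $\lambda$-returns need only
$S-m+1$ steps. The examples rely on exact identities between real parameters, so they
limit worst-case guarantees and do not describe typical problems. For unrestricted
chains and features, the growth of $\ln\cN(S)$ between $S^{2/3-o(1)}$ and $S$ remains
open.

\end{document}
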